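# A Trace Condition for Fast Rates in Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an algorithm that chooses from a given hypotheses class can have expected excess loss $O(n^{-1})$ uniformly over all distributions of the data. The class is arbitrary and the losses may be unbounded above. We introduce a *trace condition*: the curvature of the optimal risk, measured in the Fisher metric, has trace at most $D$. In smooth parametric problems this is a bound on Takeuchi's effective dimension.

The condition is necessary. If $R_n$ is the minimax excess loss, it holds with $D=2\liminf nR_n$. It implies the strong central condition at every finitely supported distribution that has an optimal hypothesis.

Conversely, suppose that it holds and that risk minimizers have a stability constant $\kappa$, as in every strongly convex Lipschitz problem. Then Empirical Risk Minimization with random weights has expected excess loss at most $11D\log(2+\kappa/D)/(n+1)$ once $n\ge4\log(2+\kappa/D)$, in any dimension. With $K\ge2$ possible outcomes, stability is not needed and $R_n\le 23D\log K/(n+1)$.

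The factor $\log(2+\kappa/D)$ is optimal up to a constant. Without an additional assumption, the trace condition can hold while $R_n$ is at least of order $n^{-2/3}/\log^2n$.

## 1. Introduction

A learning algorithm turns $n$ observations into a decision, and one wants to know how quickly its decisions approach the best possible one. In many problems the gap closes at the *slow* rate $n^{-1/2}$, and in some at the *fast* rate $n^{-1}$. This work concerns what makes the fast rate possible and what constant comes with it.

Consider first a smooth problem with hypotheses $h\in\mathbb R^d$, loss $\ell(h,Z)$, and expected loss $L(h)=\mathbb P[\ell(h,Z)]$ minimized at $h^*$. By classical asymptotics, the excess loss of Empirical Risk Minimization (ERM) is on average about

$$\frac1{2n}\operatorname{tr}\Big[\big(\nabla^2L(h^*)\big)^{-1}\operatorname{Cov}\nabla\ell(h^*,Z)\Big].\tag{1.1}$$

This trace is the effective dimension of Takeuchi [1976]; see also Stone [1977]. The formula requires smoothness and says nothing about a given sample size. We will see that its worst case, suitably defined, matters well beyond these limits.

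In the abstract learning problem, the hypotheses class $\mathcal H$ and the outcome space $\mathcal Z$ are arbitrary sets. The expected excess loss is $E(h)=L(h)-\inf_{\mathcal H}L$. When an optimal $h^*$ exists, the excess loss is $\varepsilon(h)=\ell(h)-\ell(h^*)$. The best known conditions for fast rates are Bernstein's condition, $\mathbb P[\varepsilon^2(h)]\le B\,\mathbb P[\varepsilon(h)]$ [Bartlett and Mendelson, 2006], and the strong central condition, $\mathbb P[e^{-\eta\varepsilon(h)}]\le1$ [Van Erven et al., 2015]. For unbounded losses the latter is supplemented by the witness condition of Grünwald and Mehta [2020].

Pérez Ortiz [2018] compared these conditions in the unbounded case, a study continued by Grünwald et al. [2023]. He closed by asking whether other conditions give fast rates, and whether a fast rate forces the known ones to hold.

A converse needs some uniformity, because for a single distribution the algorithm that always answers $h^*$ is perfect. We therefore study

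$$R_n=\inf_{\hat h_n}\ \sup_{\mathbb P}\ \mathbf E\big[E(\hat h_n)\big].$$

Here $\hat h_n$ ranges over possibly randomized algorithms with output in $\mathcal H$, the distribution $\mathbb P$ ranges over the finitely supported ones, and $\mathbf E$ averages over the sample and the algorithm's randomness. Restricting to finite support only strengthens lower bounds. Our upper bounds hold for every $\mathbb P$ under which the expectations involved exist.

The known conditions give rates only together with a separate bound on the size of $\mathcal H$. The *trace condition* (Condition 1) has a single constant $D$ that accounts for both curvature and size. Our contributions are the following.

1. **Necessity.** If $\liminf nR_n$ is finite, the trace condition holds with $D=2\liminf nR_n$ (Theorem 3.1.1). No smoothness, convexity or entropy assumption is made.

2. **Relation to known conditions.** The trace condition gives the strong central condition with $\eta=1/D$ at every finitely supported distribution that has an optimal hypothesis. If the excess losses are bounded above, it also gives Bernstein's condition there (Theorem 3.2.1).

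3. **Sufficiency for stable problems.** If the trace condition holds and risk minimizers have stability constant $\kappa$ (Condition 2), then a randomly weighted ERM satisfies
$$\mathbf E[E(\hat h_n)]\le\frac{11D\log(2+\kappa/D)}{n+1}\qquad\text{for }n\ge4\log(2+\kappa/D)$$
(Theorem 4.2.1). For these $n$, it is thus within a logarithmic factor of the asymptotic lower bound on every strongly convex Lipschitz problem.

4. **Sufficiency for finitely many outcomes.** If $|\mathcal Z|=K\ge2$, the trace condition alone gives $R_n\le23D\log K/(n+1)$ for all $n$, also for unbounded losses (Theorem 4.3.1).

5. **Sharpness.** The logarithm in item 3 cannot be improved (Corollary 5.2.1). There is also a bounded problem that satisfies the trace condition and has no fast rate (Counterexample 5.2.2).

The closest earlier upper bounds are of two kinds. Stability arguments give $O(\kappa/n)$ [Bousquet and Elisseeff, 2002, Shalev-Shwartz et al., 2010], and bounds proportional to $d/n$ for exp-concave losses [Koren and Levy, 2015, Gonen and Shalev-Shwartz, 2018]. One can always take $D\le\kappa$, so item 3 recovers the first bound and moves $\kappa$ inside a logarithm.

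Finite-sample versions of (1.1) were obtained by Frostig et al. [2015], Marteau-Ferey et al. [2019] and Ostrovskii and Bach [2021]. They use the trace at the true distribution, but they need smoothness of self-concordant type and a sample size that exceeds a dimension or a condition number. Jiang and Pananjady [2026] show that ERM can be far from its asymptotic behavior even in quadratic problems.

For smooth problems, item 1 is a form of the local asymptotic minimax theorem [see Duchi and Ruan, 2021]. Partial converses to fast rates are due to Mendelson [2008] and Mehta and Williamson [2014]. Van Erven et al. [2012] showed that mixability is governed by the largest eigenvalue of the matrix whose trace we use, and item 2 rests on the same observation.

Section 2 introduces the conditions. Section 3 proves necessity and Section 4 proves sufficiency. Section 5 contains the counterexamples, and Section 6 concludes.

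## 2. Basic Theory

In Section 2.1 we view the optimal risk as a function of the weights given to the outcomes. In Sections 2.2 and 2.3 we state the two conditions that we use.

### 2.1. The Optimal Risk

Our only standing assumption is that $\ell$ is real valued and that $\inf_h\ell(h,z)>-\infty$ for each $z$. Subtracting this infimum changes no excess loss, so we take $\ell\ge0$.

A *weight vector* is a finitely supported function $w:\mathcal Z\to[0,\infty)$. We write $|w|=\sum_zw_z$ and $w\cdot f=\sum_zw_zf(z)$, and $\delta_z$ denotes the unit weight at $z$. Products of vectors are taken coordinatewise. The *optimal risk* is

$$\Phi(w)=\inf_{h\in\mathcal H}w\cdot\ell(h).$$

It is concave, nondecreasing and homogeneous of degree one. A hypothesis that attains the infimum is a *minimizer at $w$*. We also use

$$\mathrm{KL}(u,w)=\sum_z\Big(u_z\log\frac{u_z}{w_z}-u_z+w_z\Big).$$

### 2.2. The Trace Condition

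**Condition 1 (Trace Condition).** There is a finite constant $D$ such that, for every finite $S\subseteq\mathcal Z$,

$$-\sum_{z\in S}w_z\,\partial_z^2\Phi(w)\le D\qquad\text{on }(0,\infty)^S$$

in the sense of distributions.

Increasing $D$ preserves the condition, so we take $D>0$ whenever we assume it.

**Lemma 2.2.1.** *Assume Condition 1 and let $S$ be finite.*

1. *$\Phi$ has a locally Lipschitz gradient on $(0,\infty)^S$. The quantities $I(w,z)=-\partial_z^2\Phi(w)\ge0$ satisfy $\sum_zw_zI(w,z)\le D$ for almost every $w$.*
2. *If $h$ is a minimizer at $w\in(0,\infty)^S$, then $\ell(h,z)=\partial_z\Phi(w)$ for $z\in S$.*
3. *For $w\in(0,\infty)^S$ and $u\in[0,\infty)^S$,*
$$\Phi(u)\ge u\cdot\nabla\Phi(w)-D\,\mathrm{KL}(u,w).\tag{2.1}$$

*Proof.* The distributional Hessian of $-\Phi$ is a positive semidefinite matrix of measures. Its diagonal entries are at most $D/w_z$, so all its entries are locally bounded functions. This proves 1. The loss vector of a minimizer is a supergradient of $\Phi$, which proves 2.

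The matrix with entries $-\sqrt{w_zw_{z'}}\,\partial_z\partial_{z'}\Phi$ is positive semidefinite with trace at most $D$, so its eigenvalues are at most $D$. Hence $\Phi(w)+D\sum_zw_z\log w_z$ is convex. Its tangent inequality at $w$, together with Euler's identity $w\cdot\nabla\Phi(w)=\Phi(w)$, gives (2.1) for positive $u$. The general case follows because $\Phi(u+t\mathbf 1)\downarrow\Phi(u)$ as $t\downarrow0$. □

Thus $I(w,z)$ is the rate at which the fitted loss of $z$ falls when $z$ receives more weight. Condition 1 bounds the *average* of this influence.

**Example 2.2.2.** In a smooth problem with a nondegenerate minimizer, implicit differentiation gives $I(\mathbb P,z)=\nabla\ell(h^*,z)^\top(\nabla^2L(h^*))^{-1}\nabla\ell(h^*,z)$. Its mean is the trace in (1.1). For the logarithmic loss on $K$ outcomes, $I(w,z)=1/w_z-1/|w|$ and the best constant is $K-1$. For the loss $\|h-z\|^2$ on the unit ball of a Hilbert space, the best constant is $2$ in every dimension.

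### 2.3. Stability

The second condition bounds the influence of *each* outcome, including outcomes of weight zero. It is a weighted form of the stability of Bousquet and Elisseeff [2002].

**Condition 2 (Stability).** There is a concave nondecreasing function $\omega$ with $\omega(0+)=0$, and a choice of minimizers $h_w$ for all $w\ne0$, such that for all $z$ and $t>0$

$$\ell(h_w,z)-\ell(h_{w+t\delta_z},z)\le\omega(t/|w|).$$

If $\omega(t)=\kappa t$, we call $\kappa$ a *stability constant*.

A stability constant gives $-\partial_z^2\Phi\le\kappa/|w|$, so that Condition 1 holds with $D=\kappa$. The best $D$ can be far smaller.

**Example 2.3.1.** Let $\mathcal H$ be a subset of a normed space and let every $\ell(\cdot,z)$ be $G$-Lipschitz. Suppose that minimizers exist and that, for some $q\ge2$ and $\sigma>0$,

$$w\cdot\ell(h)-\Phi(w)\ge\tfrac{\sigma}{2}|w|\,\|h-h_w\|^q .$$

Put $w'=w+t\delta_z$ and $\Delta=\ell(h_w,z)-\ell(h_{w'},z)$. Adding the growth inequalities at $w$ and $w'$ gives

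$$t\Delta\ge\sigma|w|\,\|h_w-h_{w'}\|^q\ge\sigma|w|\,(|\Delta|/G)^q.$$

Condition 2 therefore holds with $\omega(t)=(G^qt/\sigma)^{1/(q-1)}$. In particular, $G$-Lipschitz and $\sigma$-strongly convex losses on a closed convex subset of a Banach space have $\kappa=G^2/\sigma$.

## 3. What a Fast Rate Implies

We first show that a fast rate forces the trace condition, even if it is attained only along a subsequence. We then derive the central and Bernstein's conditions.

### 3.1. Necessity of the Trace Condition

The difficulty is that $\Phi$ need not be smooth. We smooth it by multiplying the weights by random factors. An algorithm can imitate such a change by discarding observations, so the smoothed problem is no harder than the original one.

**Theorem 3.1.1.** *If $\rho=\liminf_nnR_n$ is finite, then Condition 1 holds with $D=2\rho$.*

*Proof.* Fix a finite $S$ and $\epsilon\in(0,1/2)$. Let $k\to\infty$ along a subsequence on which $kR_k\to\rho$. Choose algorithms $A_k$ that use $k$ observations and have worst-case expected excess loss at most $(\rho+o(1))/k$. Put $n=\lceil k/(1-2\epsilon)\rceil$.

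Fix $c\in[1-\epsilon,1]^S$. Given $n$ observations from a distribution $P$ on $S$, keep each observation $Z_i$ independently with probability $c_{Z_i}$. If at least $k$ remain, let $\hat h$ be the output of $A_k$ on the first $k$ of them. Otherwise let $\hat h$ be a fixed hypothesis.

The retained observations are independent with distribution $cP/|cP|$. By Hoeffding's inequality, the probability that fewer than $k$ remain is exponentially small in $k$. Since $|cP|\le1$,

$$\mathbf E[(cP)\cdot\ell(\hat h)]-\Phi(cP)\le\frac{\rho+o(1)}k,$$

uniformly in $P$ and $c$.

Now draw $P$ from a Dirichlet prior, and let $M$ be its posterior mean given the $n$ observations. Then

$$\mathbf E[(cP)\cdot\ell(\hat h)]=\mathbf E[(cM)\cdot\ell(\hat h)]\ge\mathbf E[\Phi(cM)].$$

Let $\Phi_\epsilon(w)$ be the average of $\Phi(cw)$ over $c$, with respect to a smooth density supported in $[1-\epsilon,1]^S$. This function is concave, homogeneous and smooth on $(0,\infty)^S$. Averaging over $c$, and using that $P-M$ has conditional mean zero, we obtain

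$$\mathbf E\big[\Phi_\epsilon(M)+\nabla\Phi_\epsilon(M)\cdot(P-M)-\Phi_\epsilon(P)\big]\le\frac{\rho+o(1)}k.\tag{3.1}$$

The expression in brackets is nonnegative. Given a positive $P$, the vector $\sqrt n(M-P)$ converges in distribution to a centered Gaussian vector $\zeta$ with covariance $\operatorname{diag}(P)-PP^\top$. Hence $n$ times the bracket converges in distribution to $-\frac12\zeta^\top\nabla^2\Phi_\epsilon(P)\zeta$. Homogeneity gives $\nabla^2\Phi_\epsilon(P)P=0$, so this limit has mean $T_\epsilon(P)/2$, where

$$T_\epsilon(w)=-\sum_zw_z\partial_z^2\Phi_\epsilon(w).$$

By Fatou's lemma and (3.1), the prior mean of $T_\epsilon$ is at most $2\rho/(1-2\epsilon)$.

Let the prior concentrate at any positive distribution. Since $T_\epsilon$ is nonnegative, continuous and homogeneous of degree zero, we get $T_\epsilon\le2\rho/(1-2\epsilon)$ on $(0,\infty)^S$. Finally $(1-\epsilon)\Phi\le\Phi_\epsilon\le\Phi$, so the inequality passes to $\Phi$ in the sense of distributions as $\epsilon\downarrow0$. □

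*Remark 3.1.2.* The factor $2$ is optimal. In the Hilbert space problem of Example 2.2.2 the best $D$ is $2$, and the sample mean gives $R_n\le1/n$.

### 3.2. The Strong Central and Bernstein's Conditions

**Theorem 3.2.1.** *Assume Condition 1. Let $\mathbb P$ be finitely supported, with an optimal hypothesis $h^*$. Then for every $h\in\mathcal H$*

$$\mathbb P\big[e^{-\varepsilon(h)/D}\big]\le1.$$

*If moreover $\varepsilon(h)\le b$ for some $b\ge0$, then $\mathbb P[\varepsilon^2(h)]\le(2D+b)\,\mathbb P[\varepsilon(h)]$.*

*Proof.* Work on the support of $\mathbb P$ and put $u=\mathbb P\,e^{-\varepsilon(h)/D}$, the coordinatewise product. By Lemma 2.2.1,

$$u\cdot\ell(h)\ge\Phi(u)\ge u\cdot\ell(h^*)-D\,\mathrm{KL}(u,\mathbb P)=u\cdot\ell(h)+D(|u|-1).$$

Thus $|u|\le1$, which is the first claim. For the second, apply the inequality $e^{-x}-1+x\ge x^2/(2+x_+)$ to $x=\varepsilon(h)/D$ and take expectations. □

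*Remark 3.2.2.* The trace condition contains more information than the central condition. For the logarithmic loss on $K$ outcomes the latter holds with $\eta=1$, whereas the best $D$ is $K-1$.

## 4. Fast Rates from the Trace Condition

A leave-one-out analysis must control how the loss of a point changes as its weight falls to zero. Condition 1 controls only the influence *multiplied by the weight*, so it says little about small weights. We deal with this by spreading the weights of the sample over many orders of magnitude. One application of Condition 1 then controls all these orders together.

### 4.1. Randomly Weighted ERM

The algorithm has two parameters, a number $\Lambda\ge1$ and a weight vector $v$. It draws independent weights $Y_i$ from the Gamma distribution with shape $\alpha=1/\Lambda$ and scale one. It then outputs a minimizer $\hat h_n$ at

$$v+\sum_{i=1}^nY_i\delta_{Z_i}.$$

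For $\Lambda=1$ and $v=0$ this is the Bayesian bootstrap [Rubin, 1981, Newton and Raftery, 1994]. For large $\Lambda$, the logarithms of the weights spread over a range of order $\Lambda$.

Fix points $z_1,\dots,z_{n+1}$ and put

$$w=v+\sum_{i=1}^{n+1}Y_i\delta_{z_i},\qquad w^{(i)}=w-Y_i\delta_{z_i},\qquad\bar w=\mathbf E[w].$$

We will prove inequalities of the form

$$\sum_{i=1}^{n+1}\mathbf E\big[\ell(h_{w^{(i)}},z_i)\big]\le\inf_h\sum_{i=1}^{n+1}\ell(h,z_i)+\Delta.\tag{4.1}$$

Taking the $z_i$ to be independent draws from $\mathbb P$ then gives $\mathbf E[E(\hat h_n)]\le\Delta/(n+1)$ by exchangeability.

Under Condition 1, define

$$\varphi_i(y)=\partial_{z_i}\Phi(w^{(i)}+y\delta_{z_i}),\qquad x_i=-\varphi_i'(Y_i)=I(w,z_i).$$

The function $\varphi_i$ is nonnegative, nonincreasing and locally Lipschitz on $(0,\infty)$. The vector $w$ has a density on the orthant indexed by its support. Lemma 2.2.1 therefore gives, almost surely,

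$$\sum_iY_ix_i\le D\qquad\text{and}\qquad x_i\le D/w_{z_i}.\tag{4.2}$$

**Lemma 4.1.1.** *Assume Condition 1. Then*

$$\mathbf E[\bar w\cdot\nabla\Phi(w)]\le\Phi(\bar w)+D.\tag{4.3}$$

*Moreover, for $\tau>0$, and also for $\tau=0$ if $v_{z_i}>0$,*

$$\mathbf E[\varphi_i(\tau)]\le\mathbf E[\varphi_i(Y_i)]+\Lambda\,\mathbf E\big[Y_i^{1-\alpha}x_i\mathbb 1\{Y_i>\tau\}\big].\tag{4.4}$$

*Proof.* Let $p$ be the density of $Y_i$. It satisfies $(yp(y))'=(\alpha-y)p(y)$. Condition on the other weights and integrate by parts, as in Hudson [1978]. This gives

$$\alpha\,\mathbf E[\varphi_i(Y_i)]=\mathbf E[Y_i\varphi_i(Y_i)]+\mathbf E[Y_ix_i].$$

The boundary terms vanish because $-\varphi_i'(y)\le D/y$. Sum over $i$ and add $\mathbf E[v\cdot\nabla\Phi(w)]$ to both sides. By Euler's identity and (4.2),

$$\mathbf E[\bar w\cdot\nabla\Phi(w)]\le\mathbf E[\Phi(w)]+D,$$

and Jensen's inequality gives (4.3).

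Since $\alpha\le1$, the tail of the Gamma distribution satisfies

$$\frac{\int_y^\infty p}{p(y)}=\int_0^\infty\Big(1+\frac sy\Big)^{\alpha-1}e^{-s}\,ds\le\Gamma(\alpha)\,y^{1-\alpha}\le\Lambda y^{1-\alpha}.$$

Also $\varphi_i(\tau)\le\varphi_i(Y_i)+\int_\tau^\infty(-\varphi_i'(y))\mathbb 1\{y<Y_i\}\,dy$. Taking expectations and inserting the tail bound gives (4.4). □

### 4.2. Stable Problems

We use stability only for weights below $e^{-\Lambda}$. This is why a very crude stability bound suffices.

**Theorem 4.2.1.** *Assume Conditions 1 and 2. Run randomly weighted ERM with $v=0$ and with the minimizers of Condition 2. If $n\ge2\Lambda$, then*

$$\mathbf E[E(\hat h_n)]\le\frac{(1+e)\Lambda D}{n+1}+\omega\Big(\frac{2\Lambda e^{-\Lambda}}n\Big).\tag{4.5}$$

*In particular, if $\omega(t)=\kappa t$ and $\Lambda=2\log(2+\kappa/D)$, then for all $n\ge4\log(2+\kappa/D)$*

$$\mathbf E[E(\hat h_n)]\le\frac{11D\log(2+\kappa/D)}{n+1}.\tag{4.6}$$

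*Proof.* Here $\bar w=\alpha\sum_i\delta_{z_i}$, so (4.3) reads

$$\sum_i\mathbf E[\varphi_i(Y_i)]\le\inf_h\sum_i\ell(h,z_i)+\Lambda D.$$

Put $\tau=e^{-\Lambda}$. For $y>\tau$ we have $y^{1-\alpha}\le ey$. By (4.4) and (4.2),

$$\sum_i\mathbf E[\varphi_i(\tau)]\le\sum_i\mathbf E[\varphi_i(Y_i)]+e\Lambda D.$$

By Lemma 2.2.1 and Condition 2,

$$\ell(h_{w^{(i)}},z_i)\le\varphi_i(\tau)+\omega\big(\tau/|w^{(i)}|\big).$$

The variable $|w^{(i)}|$ has the Gamma distribution with shape $n/\Lambda\ge2$. Hence $\mathbf E[1/|w^{(i)}|]=\Lambda/(n-\Lambda)\le2\Lambda/n$. As $\omega$ is concave and nondecreasing, (4.1) holds with

$$\Delta=(1+e)\Lambda D+(n+1)\,\omega(2\Lambda e^{-\Lambda}/n).$$

This proves (4.5).

With the stated choice of $\Lambda$ we have $\kappa e^{-\Lambda/2}\le D$ and $n\ge3$. Since $\Lambda e^{-\Lambda/2}\le2/e$, the second term of (4.5) is at most $2D/(n+1)$. Finally $2(1+e)+2/\log2<11$, which gives (4.6). □

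**Corollary 4.2.2.** *Suppose that Condition 2 holds with $\omega(t)=O(t^a)$ as $t\downarrow0$ for some $a>0$, as in Example 2.3.1. Then $R_n=O(1/n)$ implies the trace condition, and the trace condition implies $R_n=O(\log n/n)$.*

*Proof.* Use Theorem 3.1.1, and (4.5) with $\Lambda=a^{-1}\log n$. □

*Remark 4.2.3.* The value of $D$ enters (4.5) only as a bound on $\mathbf E[\sum_iY_ix_i]$, the expected trace at the reweighted sample. For a given $\mathbb P$ it can be replaced by this expectation.

### 4.3. Finitely Many Outcomes

For unbounded losses, such as the logarithmic loss, Condition 2 can fail. If $\mathcal Z$ is finite, a small prior weight on every outcome takes its place.

We replace the set of loss vectors by its closure in $\mathbb R^{\mathcal Z}$. This changes neither $\Phi$ nor $R_n$, and it ensures that minimizers exist at positive weights.

**Theorem 4.3.1.** *Let $|\mathcal Z|=K\ge2$ and assume Condition 1. For every $n\ge0$, randomly weighted ERM with $v_z=1/K$ for all $z$ and $\Lambda=\log(2K^2)$ satisfies*

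$$\mathbf E[E(\hat h_n)]\le\frac{23D\log K}{n+1}.$$

*Proof.* Let $N_z$ be the number of indices $i$ with $z_i=z$. If $N_z<2\Lambda$, then $\mathbf E[N_z/w_z]\le2\Lambda K$. Otherwise $\mathbf E[N_z/w_z]\le N_z/(\alpha N_z-1)\le2\Lambda$. By (4.2), it follows that $\mathbf E[\sum_ix_i]\le2\Lambda K^2D$.

Hölder's inequality now gives

$$\mathbf E\Big[\sum_iY_i^{1-\alpha}x_i\Big]\le D^{1-\alpha}(2\Lambda K^2D)^\alpha=e\Lambda^{1/\Lambda}D\le4D.$$

By (4.4) with $\tau=0$,

$$\sum_i\mathbf E[\ell(h_{w^{(i)}},z_i)]\le\sum_i\mathbf E[\ell(h_w,z_i)]+4\Lambda D.\tag{4.7}$$

It remains to bound the effect of $v$. Put $u=\bar w-v=\alpha\sum_i\delta_{z_i}$ and $X=(\ell(h_{\bar w})-\ell(h_w))/D$. Inequality (4.3) says that $\mathbf E[-\bar w\cdot X]\le1$. Theorem 3.2.1, applied to $\bar w/|\bar w|$, says that $\bar w\cdot(e^X-1)\le0$.

For real $x$ we have $x\le(e^x-1-x)+\frac12$, and the term in parentheses is nonnegative. Since $v\le\bar w$ and $|v|=1$,

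$$v\cdot X\le\bar w\cdot(e^X-1-X)+\tfrac12\le-\bar w\cdot X+\tfrac12.$$

Therefore $\mathbf E[-u\cdot X]=\mathbf E[-\bar w\cdot X+v\cdot X]\le5/2$. By (2.1) and the bound $\mathrm{KL}(u,\bar w)\le|v|=1$, we also have $u\cdot\ell(h_{\bar w})\le\Phi(u)+D$. Together these give

$$\mathbf E[u\cdot\ell(h_w)]\le\Phi(u)+\tfrac72D.$$

Multiply by $\Lambda$ and combine with (4.7). This proves (4.1) with $\Delta=\frac{15}2\Lambda D\le23D\log K$. □

*Remark 4.3.2.* Together with Theorem 3.1.1, this gives a statement that does not mention the trace. Every problem with $K\ge2$ outcomes satisfies

$$\sup_n\,(n+1)R_n\le46\log K\cdot\liminf_nnR_n.$$

## 5. The Logarithm Is Necessary

One might hope that the trace condition alone gives $R_n=O(D/n)$. In this section we show that it does not, and that (4.6) has the correct dependence on $\kappa/D$.

### 5.1. A Hard Problem with a Small Trace

We use two facts about graphs.

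**Fact A** [Januszkiewicz and Świątkowski, 2003]. For every $N\ge2$ there is a finite graph with no induced four-cycle and no clique of more than $N$ vertices, together with a nonempty family $\mathcal C$ of cliques of $N$ vertices, with the following property. Removing any vertex from a member of $\mathcal C$ leaves a set that is contained in another member.

**Fact B** [Farber, 1989]. A graph on $m\ge1$ vertices with no induced four-cycle has at most $m^2$ maximal cliques.

The graphs of Fact A are the one-dimensional skeletons of flag-no-square pseudomanifolds. Their use as an obstruction to learning is due to Brukhim et al. [2022].

Our task is to put a loss with a small trace on them. We smooth the problem of finding a heavy clique by a random perturbation, an idea that goes back to Hannan [1957]. We also charge for the size of the clique, with exponentially decreasing increments. This charge prevents many vertices from being close to inclusion at the same time.

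**Theorem 5.1.1.** *There is an absolute constant $C$ with the following property. For every integer $r\ge2$ there is a problem with finitely many outcomes and losses in $[0,2]$ such that*

1. *$R_n\ge1/16$ for all $n\le r^3/2$;*
2. *Condition 1 holds with $D=Cr^2$;*
3. *Condition 2 holds with stability constant $\kappa=Ce^{4r}$.*

*Proof.* Let $\mathcal Z$ be the vertex set of the graph of Fact A with $N=r^3$. Put

$$g(k)=\tfrac1{16}\big(1-e^{-k/r^2}\big),\qquad c_k=g(k)-g(k-1).$$

The increments $c_k$ decrease strictly, and

$$c_N\ge e^{-4r},\qquad\sum_{j>k}c_j\le r^2c_k.\tag{5.1}$$

Let $\xi=(\xi_z)_{z\in\mathcal Z}$ be independent standard exponential variables. A hypothesis is a measurable map $F$ that assigns to each value of $\xi$ a clique, possibly empty. Its loss is

$$\ell(F,z)=\mathbf E\big[\xi_z\mathbb 1\{z\notin F(\xi)\}+g(|F(\xi)|)\big].$$

*Step 1: the problem is hard.* A clique cannot contain two distinct nonadjacent vertices $z$ and $z'$. For such vertices, therefore,

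$$\ell(F,z)+\ell(F,z')\ge\mathbf E[\min(\xi_z,\xi_{z'})]=\tfrac12.\tag{5.2}$$

Choose $Q\in\mathcal C$ uniformly and let $\mathbb P$ be uniform on $Q$. The constant hypothesis $F\equiv Q$ has expected loss at most $1/16$.

For $n\le N/2$, a test point $Z$ is absent from the sample with probability $(1-1/N)^n\ge1/2$. Condition on this event, on the sample, and on $Q\setminus\{Z\}$. Then $Z$ is uniform on the vertices that complete $Q\setminus\{Z\}$ to a member of $\mathcal C$. There are at least two such vertices. They are pairwise nonadjacent, because there is no clique of $N+1$ vertices.

By (5.2), any algorithm has conditional expected loss at least $1/4$. Hence $R_n\ge\frac18-\frac1{16}=\frac1{16}$.

*Step 2: a formula for the trace.* Fix $S\subseteq\mathcal Z$. For $w\in(0,\infty)^S$, extended by zero outside $S$, put

$$f(w)=\mathbf E\Big[\max_{F\text{ a clique}}\Big(\sum_{z\in F}\xi_zw_z-g(|F|)\Big)\Big].$$

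The maximizer $F^*$ is contained in $S$ and is almost surely unique. The function $f$ is convex. It is also smooth, because the density of $\xi w$ depends smoothly on $w$.

We have $\Phi(w)=|w|\big(1-f(w/|w|)\big)$. For a positive distribution $P$ on $S$ it follows that

$$I(P,z)=(\delta_z-P)^\top\nabla^2f(P)\,(\delta_z-P).$$

Put $T=\sum_zP_z\partial_z^2f(P)$. Then $\sum_zP_zI(P,z)=T-P^\top\nabla^2f(P)P$, and this quantity is nonnegative. Consequently

$$\sum_zP_zI(P,z)\le T,\qquad I(P,z)\le2\partial_z^2f(P)+2T.\tag{5.3}$$

With all other coordinates fixed, the maximum defining $f$ equals a constant plus $(\xi_zw_z-\theta_z)_+$. The threshold $\theta_z$ depends on neither $\xi_z$ nor $w_z$. Deleting $z$ from a clique saves at least $c_N$ in the charge, so $\theta_z\ge c_N$.

The expectation of $(\xi_zw_z-\theta_z)_+$ over $\xi_z$ is $w_ze^{-\theta_z/w_z}$. Differentiate twice at $w=P$ and write $t_z=\theta_z/P_z$. We find

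$$P_z\partial_z^2f(P)=\mathbf E[t_z^2e^{-t_z}],\qquad\partial_z^2f(P)=\mathbf E\Big[\frac{t_z^3e^{-t_z}}{\theta_z}\Big]\le2e^{4r}.\tag{5.4}$$

Let $s(x)=x(x-2)$. Then $t^2e^{-t}=\int_t^\infty s(x)e^{-x}dx$, and almost surely $z\in F^*$ exactly when $\xi_z>t_z$. Hence

$$P_z\partial_z^2f(P)=\mathbf E\big[s(\xi_z)\mathbb 1\{z\in F^*\}\big].\tag{5.5}$$

The clique $F^*$ may have $r^3$ vertices. We will nevertheless show that $T=O(r^2)$.

*Step 3: light vertices and large perturbations.* Let $A=\{z:P_z\ge e^{-16r}\}$, so that $|A|\le e^{16r}$. By (5.1),

$$\sum_{z\notin A}(P_z/c_N)^2\le e^{-8r}.$$

Since $t^2e^{-t}\le5/t^2$ and $t_z\ge c_N/P_z$, equation (5.4) shows that the vertices outside $A$ contribute at most $1$ to $T$.

Let $\mathcal B$ be the event that $\xi_zP_z\ge c_N$ for some $z\notin A$. Since $e^{-t}\le1/t^2$, its probability is at most $e^{-8r}$. Outside $\mathcal B$ we have $F^*\subseteq A$.

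Put $\tilde s(x)=s(x)\mathbb 1\{x\le32r\}$. Replacing $s$ by $\tilde s$ in (5.5) for all $z\in A$ changes the sum by at most

$$|A|\,e^{-16r}\,\mathbf E[\xi_z^2e^{\xi_z/2}]\le16.$$

After this replacement, the event $\mathcal B$ contributes at most $N(32r)^2e^{-8r}\le1$. Thus

$$T\le18+\mathbf E\Big[\mathbb 1_{\mathcal B^c}\sum_{z\in F^*}\tilde s(\xi_z)\Big].\tag{5.6}$$

*Step 4: the main term.* Suppose that $\mathcal B$ fails and that $k=|F^*|\ge1$. Write $y_z=\xi_zP_z$. Let $Q\supseteq F^*$ be a maximal clique of the graph induced on $A$.

Compare $F^*$ with the cliques obtained by deleting one vertex, by adding one vertex of $Q$, and by adding all of $Q$. Optimality of $F^*$ and (5.1) give

$$F^*=\{z\in Q:y_z\ge c_k\},\qquad\sum_{z\in Q\setminus F^*}y_z\le r^2c_k.$$

Consequently

$$\sum_{z\in F^*}\tilde s(\xi_z)\le6r^2+\sum_{z\in Q}U_{z,k},\tag{5.7}$$

where

$$U_{z,k}=\tilde s(\xi_z)\mathbb 1\{y_z\ge c_k\}-\frac{6y_z}{c_k}\mathbb 1\{y_z<c_k\}.$$

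For fixed $k$, the variables $U_{z,k}$ are independent. With $t=c_k/P_z$, and using $\tilde s\le s$,

$$\mathbf E[U_{z,k}]\le t^2e^{-t}-\frac6te^{-t}(e^t-1-t)\le0.$$

Moreover $|U_{z,k}|\le\xi_z^2+6$ and $U_{z,k}\le32r\xi_z$. Take $\mu=1/(64r)$. The inequality $e^x\le1+x+\frac12x^2e^{x_+}$ gives

$$\mathbf E[e^{\mu U_{z,k}}]\le e^{C_0\mu^2},\qquad C_0=\tfrac12\mathbf E\big[(\xi_z^2+6)^2e^{\xi_z/2}\big]<\infty.$$

By Fact B there are at most $Ne^{32r}$ pairs $(Q,k)$, and each $Q$ has at most $N$ vertices. Jensen's inequality therefore gives

$$\mathbf E\Big[\max_{Q,k}\Big(\sum_{z\in Q}U_{z,k}\Big)_+\Big]\le\frac{\log(2Ne^{32r})}\mu+C_0N\mu=O(r^2).$$

Together with (5.6) and (5.7), this shows that $T\le C_1r^2$ for an absolute constant $C_1$. By (5.3) and homogeneity, Condition 1 holds with this constant.

*Step 5: stability.* Put $C=4+2C_1$. By (5.3), (5.4) and homogeneity,

$$I(w,z)\le Ce^{4r}/|w|$$

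for $z$ in the support of $w$. Let $h_w$ be the map $F^*$ associated with $w/|w|$. The function $t\mapsto\ell(h_{w+t\delta_z},z)$ has derivative $-I(w+t\delta_z,z)$ for $t>0$. It is continuous at $t=0$ by dominated convergence, because $F^*$ is almost surely unique. Integrating over $t$ proves item 3. □

### 5.2. Consequences

**Corollary 5.2.1.** *There is an absolute constant $c>0$ with the following property. Whenever the ratio of two positive numbers $\kappa$ and $D$ is large enough, there is a problem that satisfies Conditions 1 and 2 with these constants and has*

$$R_n\ge\frac{cD\log(2+\kappa/D)}{n+1}$$

*for some $n\ge4\log(2+\kappa/D)$.*

*Proof.* Take $r=\lfloor\frac14\log(\kappa/D)\rfloor$ in Theorem 5.1.1 and multiply the loss by $D/(Cr^2)$. Condition 1 then holds with constant $D$, and the stability constant is at most $De^{4r}\le\kappa$. At $n=\lfloor r^3/2\rfloor$ we have $(n+1)R_n\ge Dr/(32C)$. □

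**Counterexample 5.2.2.** There is a problem with countably many outcomes and losses in $[0,1]$ that satisfies the trace condition and, for some $c>0$, has

$$R_n\ge c\,n^{-2/3}/\log^2n\qquad\text{for all }n\ge2.$$

Indeed, for $j\ge1$ take the problem of Theorem 5.1.1 with $r_j=2^j$, and multiply its loss by $1/(j^2r_j^2)$. Let $\mathcal Z$ be the disjoint union of the outcome spaces and let $\mathcal H$ be the product of the classes. On the $j$-th outcome space, the loss is that of the $j$-th component.

The optimal risk is the sum of those of the components. Hence Condition 1 holds with $D=C\sum_jj^{-2}$. Given $n$, let $j$ be the smallest index with $r_j^3\ge2n$. Distributions on the $j$-th outcome space then give $R_n\ge1/(16j^2r_j^2)$, which is of the stated order.

By Theorem 3.2.1, this problem also satisfies the strong central and Bernstein's conditions, with the same constants at all finitely supported distributions.

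## 6. Conclusion

We studied fast rates in expectation, uniformly over distributions, for algorithms with output in the hypotheses class. In this setting a rate $O(1/n)$ forces the trace condition, and through it the strong central condition at finitely supported distributions with an optimal hypothesis. This answers a distribution-free form of the necessity question of Pérez Ortiz [2018].

The trace condition also gives fast rates without any separate measure of the size of the class, provided that the problem is stable or has finitely many outcomes. For a problem with stability constant $\kappa$, the passage from the asymptotic constant to a finite-sample bound costs a factor of order $\log(2+\kappa/D)$. In the worst case no algorithm avoids this factor.

**Open Questions**

1. Is the factor $\log K$ in Theorem 4.3.1 of the right order? Theorem 5.1.1 shows that it cannot be replaced by a constant, but the graphs of Fact A are very large.
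2. How slow can the minimax rate be under the trace condition alone, when the set of loss functions is closed under pointwise limits?

## Bibliography

P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135, 2006.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. arXiv:2203.01550, 2022.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *The Annals of Statistics*, 49, 2021.

M. Farber. On diameters and radii of bridged graphs. *Discrete Mathematics*, 73, 1989.

R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *Conference on Learning Theory*, 2015.

A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning: implications to exp-concave empirical risk minimization. *Journal of Machine Learning Research*, 18, 2018.

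P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020.

P. D. Grünwald, M. F. Pérez-Ortiz, and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, 1957.

H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *The Annals of Statistics*, 6, 1978.

T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Commentarii Mathematici Helvetici*, 78, 2003.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. In *Advances in Neural Information Processing Systems*, 2015.

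U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. In *Conference on Learning Theory*, 2019.

N. A. Mehta and R. C. Williamson. From stochastic mixability to fast rates. In *Advances in Neural Information Processing Systems*, 2014.

S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory*, 54, 2008.

M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 56, 1994.

D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15, 2021.

M. F. Pérez Ortiz. *Fast Rate Conditions in Statistical Learning*. Master's thesis, University of Amsterdam, 2018.

D. B. Rubin. The Bayesian bootstrap. *The Annals of Statistics*, 9, 1981.

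S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

M. Stone. An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society B*, 39, 1977.

K. Takeuchi. Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*, 153, 1976.

T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13, 2012.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015.
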